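\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\C{\mathbb C}
\def\rad{\operatorname{rad}}
\def\Re{\operatorname{Re}}

\title{Distribution of the eigenvalues of a random triangular matrix\\ after few pivot movements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $L$ be an $n\times n$ unipotent lower triangular matrix whose entries below the diagonal are iid and centered, with variance $\sigma^2$, bounded density and finite fourth moment. We study the eigenvalues of $PL$ when the permutation matrix $P$ corresponds to $k=o(n)$ pivot movements of Gaussian elimination. If $P$ is uniform among such permutations and $k\to\infty$, the empirical spectral distribution converges on the scale $\sqrt k$ to an explicit mixture of spherical laws, while the spectral radius is asymptotic to $\sigma\sqrt{n/\log(n/k)}$. Both statements follow from results for deterministic $P$. For complex Gaussian entries, exchanging only the first and last rows spreads the spectrum over the whole plane, and the local eigenvalue statistics have a transition. Away from $0$ and $1$, they are Poisson at points $|z|\ll n^{1/4}$, and they are given by the zeros of the Gaussian entire function when $n^{1/4}\ll|z|\le(1-\varepsilon)\sigma\sqrt{n/\log n}$.
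\end{abstract}

\section{Introduction and background}

Gaussian elimination with partial pivoting (GEPP) writes a nonsingular matrix as the product of a permutation matrix, a unipotent lower triangular matrix and an upper triangular matrix. The permutation is assembled from row exchanges, called pivot movements. Peca-Medlin \cite{PM} used the fact that their number is $n$ minus the number of cycles of the permutation to find its distribution for several random ensembles. Gunawan, Peca-Medlin and Zhong \cite{GPZ} have since studied the permutation itself.

To build matrices with a prescribed pivot count, \cite{PM} also introduced the ensembles $PL$, where $L$ is unipotent lower triangular with iid entries below the diagonal. The experiments there take $P$ to be a uniform permutation or a uniform $n$-cycle, so that nearly every step needs a pivot movement. They show eigenvalues filling a disk with radius of order $\sqrt n$. With no pivot movements, every eigenvalue equals $1$. This leads to our question: \emph{how many pivot movements does it take to move the spectrum, and how does the spectrum record which rows were moved?}

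We address this for $k=o(n)$ movements. In the complex Gaussian case, one movement can displace all but a vanishing fraction of the eigenvalues. More generally, typical eigenvalues depend on how many rows cross each position, while the largest depend on how far the rows travel.

The closest general results concern matrices with a variance profile. Cook, Hachem, Najim and Renfrew \cite{CHNR} found deterministic equivalents of the empirical spectral distribution (ESD) under an admissibility condition. Han and Song \cite{HS} removed that condition for a class of entry laws that includes bounded densities, by comparing the characteristic polynomial with its second moment, which is a permanent. They assume that the variances have bounded average row sum, or a logarithmic weakening of this. For $PL$, this requires dividing by at least a multiple of $\sqrt n$, and we show that the whole spectrum collapses to $0$ on that scale when $k=o(n)$. Our results concern the smaller scales, down to individual eigenvalues.

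Small or low rank perturbations are known to move the spectra of nonnormal banded matrices \cite{BPZ,GK,GWZ}. For the free limit of a strictly triangular Gaussian matrix, Aagaard and Haagerup \cite{AH} showed that circular noise of variance $\epsilon$ produces a uniform disk of radius $\log(1+1/\epsilon)^{-1/2}$. The same logarithm appears in our spectral radius, although our ESD is different. Zeros of Gaussian analytic functions describe certain outliers of iid matrices \cite{Tao} and the local spectra of randomly perturbed pseudodifferential operators \cite{NV}. Han \cite{Han} proved a transition between Poisson and Ginibre statistics for block band matrices as the bandwidth varies. Our transition occurs within the spectrum of one matrix.

Several of our tools come from earlier work. Viswanath and Trefethen \cite{VT} observed that the norm of the solution of a Gaussian triangular system is a product of independent factors (see \cite{GZ} for growth with Bernoulli entries). We apply this idea to a space of solutions whose dimension changes as rows are moved, using the expression of a determinant as a product of distances as in \cite{TV}. Bounding the spectral radius through the second moment of the characteristic polynomial follows \cite{BCG}. The Poisson limit follows the scheme of Molchanov and Minami \cite{Mol,Min}, which cuts the system into independent blocks and shows that a block rarely contributes two points.

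\subsection{Outline of paper}

Section~\ref{sec:results} states the results. Section~\ref{sec:det} gives upper and lower estimates for the determinant and proves Theorem~\ref{thm:bulk} on the ESD. Section~\ref{sec:edge} adds a second moment bound and proves Theorem~\ref{thm:edge} on the large eigenvalues, followed by the application to random permutations. Section~\ref{sec:local} proves Theorem~\ref{thm:local} on local statistics. Appendix~\ref{app} contains notation and two elementary lemmas used throughout.

\section{Distribution of eigenvalues for particular pivot configurations}
\label{sec:results}

Throughout, $\xi$ is a fixed real or complex random variable with a bounded density on $\mathbb R$ or $\C$, respectively, and
\[
\E\xi=0,\qquad \E|\xi|^2=\sigma^2,\qquad \E|\xi|^4<\infty .
\]
The matrix $L$ is unipotent lower triangular, with iid copies of $\xi$ below the diagonal.

\begin{definition}
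For $\tau\in S_n$, let $A_\tau$ be the matrix whose $i$th row is row $\tau(i)$ of $L$. The \emph{pivot count} $k$ of $\tau$ is $n$ minus its number of cycles. Its \emph{displacements} and \emph{crossing numbers} are
\[
d_i=\tau(i)-i\qquad\text{and}\qquad m_j=\#\{i: i\le j<\tau(i)\}.
\]
\end{definition}

If $|\xi|<1$ almost surely, then GEPP applied to $A_\tau$ returns the factor $L$ and uses exactly $k$ pivot movements \cite{PM}. We keep this terminology for other $\xi$. Below, $\tau=\tau_n$ is deterministic unless stated otherwise. We write $\lambda_1,\dots,\lambda_n$ for the eigenvalues of $A_\tau$ and $\rad(A_\tau)=\max_i|\lambda_i|$. The $Z_i$ are iid standard complex Gaussians, and $\Gamma_m$ is an independent sum of $m$ iid exponentials of mean $1$, with $\Gamma_0=0$. The law of $Z_1/Z_2$ is the \emph{spherical law}, with density $\pi^{-1}(1+|z|^2)^{-2}$.

\begin{theorem}\label{thm:bulk}
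Let $k\ge1$ and $b=b_n\ge1$ satisfy $k\log(2+k/b^2)=o(n)$. Suppose that either $\xi\sim\sigma Z_1$ or $b\to\infty$. Then for every continuous $f$ with compact support in $\C$,
\[
\frac1n\sum_{i=1}^n f\Big(\frac{\lambda_i-1}{\sigma b}\Big)-\frac1n\sum_{j=1}^n\E f\Big(\frac{\sqrt{\Gamma_{m_j}}}{b}\,\frac{Z_1}{Z_2}\Big)\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

The condition on $k$ holds for every $b\ge1$ if $k=o(n/\log n)$, and for $b=\sqrt k$ whenever $k=o(n)$. The spherical law has unbounded support, and the next result shows where the spectrum ends.

\begin{theorem}\label{thm:edge}
Let $1\le k=o(n)$ and $\ell=\log(n/k)$.

\textup{(I)} For each $\varepsilon>0$, we have $\rad(A_\tau)^2\le(1+\varepsilon)\sigma^2n/\ell$ with probability tending to $1$.

\textup{(II)} Suppose $k^{-1}\sum_{i:d_i>0}\delta_{d_i/n}$ converges weakly to a measure $\nu$ on $[0,1]$. Let $r=r_n$ satisfy $r^2/k\to\infty$ and $r^2\ell/n\to t\in[0,\infty)$, where $t\,\nu(\{t\})=0$. Then
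\[
\frac{r^2}{nk}\,\#\{i:|\lambda_i|>\sigma r\}\longrightarrow\int_{x>t}x\,\nu(dx)\quad\text{in probability.}
\]

\textup{(III)} Suppose that $\nu$ exists as in \textup{(II)}, and that $\max_id_i/n$ converges to a point $x_*>0$ in the support of $\nu$. Then $\rad(A_\tau)^2\ell/(\sigma^2n)\to x_*$ in probability.
\end{theorem}

\begin{example}
Let $\tau=(1\ n)$, so that $k=1$, $m_j=1$ for $j<n$, and $\nu=\delta_1$. If $\xi\sim\sigma Z_1$, the unscaled ESD of $A_\tau$ converges weakly in probability to the law of
\[
1+\sigma Z_1Z_2/Z_3 .
\]
For every $\xi$ as above, the number of eigenvalues with $|\lambda|^2>t\sigma^2n/\log n$ is asymptotic in probability to $t^{-1}\log n$ if $0<t<1$. It is zero with probability tending to $1$ if $t>1$. So the spectrum ends in a ring of about $\log n$ eigenvalues. In general, each atom $x>0$ of $\nu$ produces a ring of about $\nu(\{x\})k\ell$ eigenvalues at radius $\sigma\sqrt{xn/\ell}$.
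\end{example}

Conditioning a uniform permutation on its pivot count interpolates between $L$ itself ($k=0$) and the ensemble $\mathcal{PL}_n^{\max}(\xi)$ of \cite{PM} ($k=n-1$).

\begin{corollary}\label{cor}
Let $\tau$ be independent of $L$ and uniform among the permutations with pivot count $k$.

\textup{(I)} If $k\to\infty$ and $k=o(n)$, the ESD of $A_\tau/(\sigma\sqrt k)$ converges weakly in probability to the law of $\sqrt{2U(1-U)}\,Z_1/Z_2$, where $U$ is independent and uniform on $[0,1]$. Moreover,
\[
\frac{\rad(A_\tau)}{\sigma\sqrt{n/\log(n/k)}}\longrightarrow1\quad\text{in probability.}
\]

\textup{(II)} If $k\ge1$ is fixed, $\rad(A_\tau)^2\log n/(\sigma^2n)$ converges in distribution to the maximum of $k$ iid variables with density $2(1-x)$ on $[0,1]$.
\end{corollary}

Our last result describes individual eigenvalues after one movement.

\begin{theorem}\label{thm:local}
Let $\xi\sim\sigma Z_1$ and $\tau=(1\ n)$. Let $z_n\in\C$ stay bounded away from $0$ and $1$, and set $w_n=\sigma/(z_n-1)$. Let $\Xi_n$ be the point process formed by
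\[
\sqrt n\Big(\frac{\sigma}{\lambda_i-1}-w_n\Big),\qquad \lambda_i\ne1 .
\]

\textup{(I)} If $|z_n|/n^{1/4}\to0$ and $w_n\to w_\infty$, then $\Xi_n$ converges in distribution to the Poisson process on $\C$ with constant intensity $\varrho(w_\infty)$, where
\[
\varrho(w)=\frac1\pi\,\E\frac{\Gamma_1}{(1+|w|^2\Gamma_1)^2}.
\]

\textup{(II)} If $|z_n|/n^{1/4}\to\infty$ and $|z_n|^2\le(1-\varepsilon)\sigma^2n/\log n$ for a fixed $\varepsilon>0$, then $\Xi_n$ converges in distribution to the zeros of the Gaussian entire function $\sum_{j\ge0}Z_j\zeta^j/\sqrt{j!}$.
\end{theorem}

\begin{remark}
If $\tau=(i\ \ i+d)$, then $A_\tau$ is block triangular. Its spectrum is that of the model of order $d+1$ with $\tau=(1\ \ d+1)$, together with $n-d-1$ copies of $1$. So Theorem~\ref{thm:local} applies to any transposition with $d\to\infty$, after replacing $n$ by $d+1$.
\end{remark}

\section{Determinants and crossing numbers}
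\label{sec:det}

In all proofs we divide $L$ by $\sigma$. Thus $\xi$ has variance $1$, and the diagonal entries of $L$ equal $a=1/\sigma$. Then $A=A_\tau=aQ+X$, where $Q$ is the permutation matrix with $Q_{i,\tau(i)}=1$. The entries $X_{ij}$ are iid copies of $\xi$ for $j<\tau(i)$ and are zero otherwise.

Let $F$ be the set of fixed points of $\tau$ and $J=[n]\setminus F$. A cycle of length $q\ge2$ contributes $q-1$ to $k$ and has at most $q-1$ positive displacements. Hence
\[
|J|\le2k\qquad\text{and}\qquad m_j\le\#\{i:d_i>0\}\le k .
\]
The modulus of a determinant is the product of the distances from each row to the span of the earlier rows, in any fixed order. These distances will involve \emph{$m$-projections}: variables $\|\operatorname{proj}_Vg\|^2$, where $g$ has iid entries distributed as $\xi$ and $V$ is an independent complex subspace of dimension $m$. Lemma~\ref{lem:proj} in the appendix lists their properties.

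\begin{proposition}\label{prop:product}
If $|z|\ne a$, then almost surely
\[
|\det(A-z)|^2=\prod_{j\in F}(|z-a|^2+S_j)\prod_{i\in J}W_i,
\]
where $S_j$ is an $m_j$-projection, $W_i>0$, and $\E W_i\le a^2+|z|^2+k+1$. If $\xi\sim Z_1$, the $S_j$ are independent and $S_j\sim\Gamma_{m_j}$.
\end{proposition}

\begin{proof}
The determinant is a polynomial in $X$ that is nonzero at $X=0$, so the rows are almost surely linearly independent. Row $i$ of $A-z$ is supported in $[t_i]$, where $t_i=\max(i,\tau(i))$. Order the rows by $t_i$, breaking ties arbitrarily. Exactly $t-m_t$ rows have $t_i\le t$.

If $j\in F$, no other row has $t_i=j$. The earlier rows then span a subspace of $\C^{j-1}$ of codimension $m_{j-1}=m_j$. Row $j$ is $(a-z)e_j$ plus an independent iid vector in $\C^{j-1}$, so its squared distance is $|z-a|^2+S_j$. In the Gaussian case, the law of $S_j$ given the earlier rows is that of $\Gamma_{m_j}$.

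If $i\in J$, the earlier rows have codimension at most $m_{t_i-1}+1\le k+1$ in $\C^{t_i}$. The mean of row $i$ has squared norm $a^2+|z|^2$. This gives the bound for its squared distance $W_i$.
\end{proof}

For a lower bound, we keep only the rows that move far. Given $d>0$, set
\[
H=\{i:d_i\ge d\},\qquad m_j^H=\#\{i\in H:i\le j<\tau(i)\},\qquad \eta(z)=\min\big(|z|,\big||z|-a\big|\big).
\]

\begin{proposition}\label{prop:lower}
If $k\ge1$ and $\eta(z)>0$, there are $m_j^H$-projections $S_j^H$ such that
\[
\E\log|\det(A-z)|^2\ge\sum_{j\in F}\E\log(|z-a|^2+S_j^H)+(|J|-|H|)\log\eta(z)^2+|H|\log\frac{kd}n-Ck,
\]
where $C$ depends only on $\xi$.
\end{proposition}

\begin{proof}
Conditionally on all rows but one, the determinant has the form $\alpha+\beta\cdot g$, where $g$ lists the random entries of that row. Replacing the row by its deterministic part gives $\alpha$, and replacing it by its random part gives $\beta\cdot g$. By Lemma~\ref{lem:linear}, either operation raises $\E\log|\det|^2$ by at most $C$. The same holds for columns.

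Let $J'=J\setminus H$ and $I=F\cup H$. In $A-z$, replace the rows in $H$ by their random parts, and then the columns in $J'$ by their deterministic parts. The resulting matrix $M$ satisfies
\[
\E\log|\det(A-z)|^2\ge\E\log|\det M|^2-2Ck .
\]
The columns of $M$ in $J'$ vanish outside the rows in $J'$, so $\det M=\det(aQ-z)_{J',J'}\det M_{I,I}$. A principal submatrix of $Q$ is a direct sum of cyclic and nilpotent shifts. Its eigenvalues have modulus $1$ or $0$, so the first factor has modulus at least $\eta(z)^{|J'|}$.

Order the rows of $M_{I,I}$ by $\tau(i)$. Since $\tau(i)\ge i$ on $I$, the rows preceding the one with $\tau(i)=t$ are supported in $I\cap[t-1]$, and there are $|I\cap[t-1]|-m^H_{t-1}$ of them. As before, a row $j\in F$ contributes $|z-a|^2+S_j^H$. A row $i\in H$ contributes a $c_i$-projection, where $c_i=m^H_{\tau(i)-1}\ge1$. These contributions are almost surely positive, which justifies the dimension counts inductively. By Lemma~\ref{lem:proj}(ii), it remains to bound $\sum_{i\in H}\log c_i$ from below.

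For $i\in H$, the interval $[i,\tau(i)-1]$ contains a multiple of $\lceil d\rceil$. Choosing one for each $i$ divides $H$ into at most $n/d$ classes. Within a class, the index with the $q$th largest value of $\tau$ has $c_i\ge q$. A class of size $p$ therefore contributes at least $\log p!\ge p\log(p/e)$. By convexity and $|H|\le k$,
\[
\sum_{i\in H}\log c_i\ge|H|\log\frac{|H|d}{en}\ge|H|\log\frac{kd}{n}-2k.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bulk}}

Fix a disk $\mathcal D$, and write $z=a+b\zeta$ and $s=b^2|\zeta|^2$ for $\zeta\in\mathcal D$. Set $\phi(s,m)=\E\log(s+\Gamma_m)$ and
\[
V(\zeta)=\sum_{j\in F}\phi(s,m_j)+|J|\log b^2,\qquad \Delta(\zeta)=\log|\det(A-z)|^2-V(\zeta).
\]
We claim that $\int_{\mathcal D}\E|\Delta|=o(n)$. Since $|\Delta|=2\Delta_+-\Delta$, it suffices to show that $\int\E\Delta_+=o(n)$ and $\int\E\Delta\ge-o(n)$.

Proposition~\ref{prop:product} and Jensen's inequality give
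\[
\E\Delta_+\le\E\Big|\sum_{j\in F}\big(\log(s+S_j)-\phi(s,m_j)\big)\Big|+Ck\log(2+k/b^2).
\]
By Lemma~\ref{lem:proj}(iii), applied to both $S_j$ and $\Gamma_{m_j}$, the first term is at most $Cn/(b|\zeta|)$. This suffices if $b\to\infty$. In the Gaussian case the summands are independent and centered. Since $y\mapsto\log(s+e^y)$ is $1$-Lipschitz, their variances are at most $\sup_{m\ge1}\operatorname{Var}\log\Gamma_m=\pi^2/6$, and the first term is $O(\sqrt n)$.

Next apply Proposition~\ref{prop:lower} with $d=b^2\sqrt{n/k}$. Replacing $\E\log(s+S_j^H)$ by $\phi(s,m_j^H)$ costs nothing in the Gaussian case, and at most $Cn/(b|\zeta|)$ in total otherwise. We have $\sum_j(m_j-m_j^H)\le kd$ and $\log(1+x)\le\sqrt x$, so
\[
\sum_{j\in F}\big(\phi(s,m_j)-\phi(s,m_j^H)\big)\le\sum_{j}\sqrt{\frac{m_j-m_j^H}{s}}\le\sqrt{\frac{nkd}{s}}=\frac{n^{3/4}k^{1/4}}{|\zeta|}.
\]
The remaining terms in Proposition~\ref{prop:lower} are at least
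\[
|J|\log b^2-4k\log_+\frac b{\eta(z)}-\frac k2\log\frac nk-Ck .
\]
Here $\eta(z)/b=\min(|\zeta+c|,||\zeta+c|-c|)$ with $c=a/b\le a$, so $\log_+(b/\eta(z))$ has bounded integral over $\mathcal D$. Since $k=o(n)$, the claim follows.

For fixed $\gamma\ge0$, the variable $\zeta Z_2-\sqrt\gamma Z_1$ is distributed as $\sqrt{|\zeta|^2+\gamma}\,Z_2$. Thus $\E\log|\zeta-\sqrt\gamma Z_1/Z_2|^2=\log(|\zeta|^2+\gamma)$. By \eqref{eq:green}, for smooth $f$ supported in $\mathcal D$,
\[
\sum_if\Big(\frac{\lambda_i-a}b\Big)-\sum_{j\in F}\E f\Big(\frac{\sqrt{\Gamma_{m_j}}}b\frac{Z_1}{Z_2}\Big)=\frac1{4\pi}\int(\nabla^2f)\,\Delta .
\]
The right side is $o(n)$ in $L^1$, and $|J|=o(n)$. Uniform approximation extends the result to continuous $f$.\qed

\section{Large eigenvalues}
\label{sec:edge}

By Jensen's formula, for $r>a$,
\begin{equation}\label{eq:Phi}
\Phi(r):=\sum_i\log_+\frac{|\lambda_i|^2}{r^2}=\big\langle\log|\det(A-z)|^2\big\rangle_r-n\log r^2
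=\Big\langle\log\Big|\frac{\det(A-z)}{\det(aQ-z)}\Big|^2\Big\rangle_r,
\end{equation}
where $\langle\cdot\rangle_r$ is the average over the circle $|z|=r$. Proposition~\ref{prop:lower} bounds $\E\Phi$ from below. The following gives a matching upper bound.

\begin{proposition}\label{prop:second}
Let $|z|=r>a$, $s=(r-a)^{-2}$, $\kappa=\max(1,a^2)$ and $q_i=\kappa s(1+s)^{d_i}$. Then
\[
\E\Big|\frac{\det(A-z)}{\det(aQ-z)}\Big|^2\le\sum_{H\subset J}|H|!\prod_{i\in H}q_i .
\]
\end{proposition}

\begin{proof}
Let $D=aQ-z$. Distinct multilinear monomials in the entries of $X$ are orthonormal, so
\[
\E|\det(D+X)|^2=\sum_\omega|\det D_{R^c,R'^c}|^2 .
\]
Here $\omega$ ranges over sets of positions $(i,j)$ with $j<\tau(i)$ that lie in distinct rows and distinct columns, and $R,R'$ are these sets of rows and columns.

The matrix $D$ is block diagonal over the cycles $\gamma$ of $\tau$, with $|\det D_{\gamma,\gamma}|=|z^{|\gamma|}-a^{|\gamma|}|\ge r^{|\gamma|-1}(r-a)$. A nonzero term has $|R\cap\gamma|=|R'\cap\gamma|$ for every $\gamma$, and it factors over the cycles. Cycles disjoint from $R$ cancel on dividing by $|\det D|^2$. A fixed point in $R$ contributes at most $s$.

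Suppose $|\gamma|\ge2$ and $\gamma$ meets $R$. The bipartite graph of $D_{\gamma,\gamma}$ is a single cycle. Deleting vertices leaves a union of paths, which has at most one perfect matching. If this matching uses the entry $a$ in $e$ rows, the corresponding minor has modulus $a^er^{|\gamma|-|R\cap\gamma|-e}$. After squaring and dividing, $\gamma$ contributes at most $(\kappa s)^{|R\cap\gamma|+e}$.

Add to $\omega$ the positions $(i,\tau(i))$ used by these matchings. All their other positions are diagonal, so the result is the graph of a permutation $\beta$ of some $U\subset[n]$. It satisfies $\beta(i)\le\tau(i)$ on $U$ and $\beta(i)<i$ on $U\cap F$. It determines $\omega$, whose contribution is at most $(\kappa s)^{|U\cap J|}s^{|U\cap F|}$.

Every cycle of $\beta$ meets $H=U\cap J$. Let $\beta'$ be the first return permutation of $H$. Between $i$ and $\beta'(i)$, the orbit visits a subset of $F\cap(\beta'(i),\tau(i)]$ in decreasing order. For given $H$ and $\beta'$, summing over these subsets gives at most
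\[
\prod_{i\in H}\kappa s(1+s)^{\tau(i)-\beta'(i)}=\prod_{i\in H}q_i .
\]
There are at most $|H|!$ choices of $\beta'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:edge}}

We begin with (I) and the upper bound in (III). Suppose $\max_id_i\le(x+o(1))n$ with $x>0$, and take $r^2=(1+\varepsilon)xn/\ell$. Then $r\to\infty$ and $\ell\to\infty$, and
\[
q:=\sum_{i\in J}q_i\le C\ell e^{-\ell}\exp\Big(\frac{(1+o(1))\ell}{1+\varepsilon}\Big)\longrightarrow0 .
\]
The bound in Proposition~\ref{prop:second} is at most $\sum_{j\ge0}q^j$. By \eqref{eq:Phi} and Jensen's inequality, $\E\Phi(r)\le-\log(1-q)\to0$. Since $\Phi(r)\ge\log_+(\rad(A)^2/r^2)$ and $\varepsilon$ is arbitrary, the choices $x=1$ and $x=x_*$ give the two upper bounds.

Now suppose $r^2/k\to\infty$ and $r^2\ell/n$ is bounded, so that $T=n/r^2\to\infty$. We claim that
\begin{equation}\label{eq:edge}
\E|\Phi(r)-\Psi(r)|=o(kT),\qquad\text{where}\quad\Psi(r)=\sum_i\Big(\frac{d_i}{r^2}-\ell\Big)_+ .
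\end{equation}
Since $|H|!\le(2k)^{|H|}$, the bound in Proposition~\ref{prop:second} is at most $e^u$, where $u=\sum_{i\in J}\log(1+2kq_i)$. We have $\log(2\kappa ks)=-\ell+O(\log T)$ and $s(d_i)_+\le(d_i)_+/r^2+o(T)$, so $u\le\Psi(r)+o(kT)$. Jensen's inequality gives $\E e^{\Phi(r)}\le e^u$, and hence $\E(\Phi(r)-u)_+\le1$. Therefore $\E(\Phi(r)-\Psi(r))_+=o(kT)$.

For the lower bound, use Proposition~\ref{prop:lower} with $d=r^2\ell$. Since $m_j^H\le k=o(r^2)$, Lemma~\ref{lem:proj}(iv) gives, uniformly in $j$ and $|z|=r$,
\[
\E\log(|z-a|^2+S_j^H)\ge\log|z-a|^2+(1-o(1))\,m_j^H/r^2 .
\]
Also $\langle\log|z-a|^2\rangle_r=\log r^2$ and $\sum_{j\in F}m_j^H\ge\sum_{i\in H}d_i-2k^2$. Averaging over the circle yields
\[
\E\Phi(r)\ge\sum_{i\in H}\frac{d_i}{r^2}+|H|\log\frac{k\ell}n-o(kT)\ge\Psi(r)-o(kT),
\]
which proves \eqref{eq:edge}.

Under the hypotheses of (II), it follows that for each $c>0$,
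\[
\frac{r^2}{nk}\Phi(\sqrt c\,r)\longrightarrow\psi(c):=\int(x/c-t)_+\,\nu(dx)\quad\text{in probability.}
\]
For $c>1$, the definition of $\Phi$ gives
\[
\Phi(r)-\Phi(\sqrt c\,r)\le\#\{i:|\lambda_i|>r\}\log c\le\Phi(r/\sqrt c)-\Phi(r).
\]
Since $t\,\nu(\{t\})=0$, the function $\psi$ is differentiable at $1$, with $-\psi'(1)=\int_{x>t}x\,\nu(dx)$. Letting $c\downarrow1$ proves (II).

Finally, take $r^2=tn/\ell$, where $0<t<x_*$ is not an atom of $\nu$. Then $r^2/k=te^\ell/\ell\to\infty$ and the limit in (II) is positive. This gives the lower bound in (III).\qed

\subsection{Proof of Corollary~\ref{cor}}

Let $N(n,k)$ be the number of permutations in $S_n$ with pivot count $k$. This Stirling number is the $k$th elementary symmetric polynomial in $1,\dots,n-1$, so $kN(n,k)\le\binom n2N(n,k-1)$. The number $Y$ of $2$-cycles of $\tau$ therefore satisfies
\[
\E Y=\binom n2\frac{N(n-2,k-1)}{N(n,k)}\ge k\,\frac{N(n-2,k-1)}{N(n,k-1)}\ge k\Big(1-\frac{4k}n\Big).
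\]
Indeed, the last ratio is the probability that a uniform permutation with pivot count $k-1$ fixes two given points, and each point is moved with probability at most $2k/n$. Thus $\E(k-Y)=o(k)$, where $k-Y\ge0$ bounds the number of positive displacements in longer cycles.

Given $Y$, the $2$-cycles are uniformly chosen disjoint pairs $i<j$. Any fixed number of them, listed in random order and divided by $n$, are asymptotically independent and uniform on $\{0<x<y<1\}$. If $k\to\infty$, Chebyshev's inequality shows that their empirical measure converges in probability to this uniform law. Hence $m_{\lfloor un\rfloor}/k\to2u(1-u)$, the measure $\nu$ has density $2(1-x)$, and $\max_id_i/n\to1$.

If $k$ is fixed, then $Y=k$ with probability tending to $1$. The positive values of $d_i/n$ converge in distribution to $k$ iid variables with density $2(1-x)$, and $\nu$ is their empirical measure.

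In both cases, Skorokhod's representation lets us assume that these convergences are almost sure. Theorem~\ref{thm:bulk} with $b=\sqrt k$ and Theorem~\ref{thm:edge}(III), applied conditionally on $\tau$, give the claims.\qed

\section{A single pivot movement}
\label{sec:local}

In this section $\xi\sim Z_1$ and $\tau=(1\ n)$. Let $g_j\in\C^j$ consist of the first $j$ entries of row $j+1$ of $L$. For $1\le s\le t<n$, define vectors $x_{s,t}(w)\in\C^t$ and polynomials $f_{s,t}(w)$ by
\[
x_{s,s}=e_s,\qquad f_{s,t}=g_t\cdot x_{s,t},\qquad x_{s,t+1}=(x_{s,t},\,wf_{s,t}).
\]
Then $f_{s,t}$ depends only on $g_s,\dots,g_t$. Solving rows $2,\dots,n$ of $(z-A)x=0$ with $x_1=1$ and substituting in the first row gives the Schur complement formula
\begin{equation}\label{eq:schur}
\det(z-A)=z(z-a)^{n-2}\big(v(w)-f_{1,n-1}(w)\big),\qquad w=\frac1{z-a},\quad v(w)=z-\frac{a^2}z .
\end{equation}
Fix $R>0$, and call the disk $\{w_n+\zeta/\sqrt n:|\zeta|\le R\}$ the \emph{window}. Under either hypothesis of Theorem~\ref{thm:local}, for large $n$ we have $n^{-1/2}\le|w|\le C$, $|z|\ge c$ and $|v(w)|\le C\sqrt n$ in the window. In particular, the points of $\Xi_n$ there are the rescaled zeros of $f_{1,n-1}-v$.

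Write $p=|w|^2$ and $u_{s,t}=\log|f_{s,t}|^2$. Constants below may depend on a fixed upper bound for $p$. As in \cite{VT}, $\|x_{s,t}\|^2$ is a product of $t-s$ iid copies of $1+p\Gamma_1$, and $f_{s,t}/\|x_{s,t}\|$ is an independent standard complex Gaussian. So $\E u_{s,t}=(t-s)\E\log(1+p\Gamma_1)+\E\log\Gamma_1$. By \eqref{eq:green},
\begin{equation}\label{eq:intensity}
\text{the zeros of $f_{s,t}$ have intensity }(t-s)\varrho(w)\le(t-s)/\pi .
\end{equation}

The next lemma compares two solutions over one step of the recursion.

\begin{lemma}\label{lem:step}
Let $x\ne0$ and $\tilde x$ be fixed vectors, and let $g$ be a standard complex Gaussian vector. Set $x'=(x,w\,g\cdot x)$ and $\tilde x'=(\tilde x,(w+h)\,g\cdot\tilde x)$. Write $\tilde x=\alpha x+\|x\|y$ with $y\perp x$, and define $\alpha',y'$ from $x',\tilde x'$ in the same way. With $\theta=\E(1+p\Gamma_1)^{-2}$ and $\Lambda=1+2\theta\Re(h\bar w)+|h|^2$,
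\[
\E|\alpha'|^2\le\Lambda|\alpha|^2+p|w+h|^2\|y\|^2,\qquad \E\|y'\|^2\le\Lambda\|y\|^2+|h|^2|\alpha|^2 .
\]
\end{lemma}

\begin{proof}
Write $g\cdot x=\|x\|G$ and $g\cdot y=\|y\|G'$, with $G,G'$ independent standard complex Gaussians. Let $D=1+p|G|^2=\|x'\|^2/\|x\|^2$. Projecting $\tilde x'$ onto $x'$ and its orthogonal complement gives
\[
\alpha'=\alpha\Big(1+\frac{h\bar w|G|^2}D\Big)+\frac{(w+h)\bar w\,\bar GG'\|y\|}D,\qquad
\|y'\|^2=\frac{\|y\|^2}D+\frac{\big|h\alpha G+(w+h)\|y\|G'\big|^2}{D^2}.
\]
The cross terms in $G'$ have mean zero. Integration by parts against $e^{-t}\,dt$ shows that $\E(|G|^2/D)=\E D^{-2}=\theta$, and hence $\E D^{-1}=1-p\theta$. The result follows because $\theta$, $\E(|G|^2/D^2)$ and $p\,\E(|G|^4/D^2)$ are all at most $1$.
\end{proof}

The recursion forgets its starting vector after about $p^{-2}=|z-a|^4$ steps. This is the source of the threshold $n^{1/4}$.

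\begin{lemma}\label{lem:forget}
If $1\le s\le s'$, $B\ge0$ and $s'+B\le t'\le t<n$, then
\[
\E|u_{s,t}-u_{s',t}-u_{s,t'}+u_{s',t'}|\le C(1+p\sqrt n)\,e^{-cBp^2}.
\]
\end{lemma}

\begin{proof}
Assume $s<s'$. For $j\ge s'$, let $\epsilon_j$ be the sine of the angle between the complex lines through $x_{s,j}$ and $x_{s',j}$. Thus $\epsilon_j^2$ is their Gram determinant divided by their two squared norms. At each step the Gram determinant is multiplied by a copy of $1+p\Gamma_2$, and each squared norm by a copy of $1+p\Gamma_1$. Each multiplier is independent of the past, so H\"older's inequality gives, for $\gamma>0$,
\[
\E\epsilon_j^{2\gamma}\le\Big[\E(1+p\Gamma_2)^{3\gamma}\,\big(\E(1+p\Gamma_1)^{-3\gamma}\big)^2\Big]^{(j-s')/3}.
\]
With $\Gamma_1'$ an independent copy of $\Gamma_1$,
\[
2\,\E\log(1+p\Gamma_1)-\E\log(1+p\Gamma_2)=\E\log\Big(1+\frac{p^2\Gamma_1\Gamma_1'}{1+p\Gamma_1+p\Gamma_1'}\Big)\ge cp^2 .
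\]
For $m=1,2$, the variable $\log(1+p\Gamma_m)$ differs from its mean by at most $p(\Gamma_m+2)$. For small $\gamma$, the bracket is therefore at most $\exp(-3c\gamma p^2+C\gamma^2p^2)$. Fixing a small $\gamma\le1/2$ and decreasing $c$, we obtain
\begin{equation}\label{eq:angle}
\E\epsilon_j\le e^{-cBp^2}\qquad(j\ge t').
\end{equation}

Let $\rho_j=\|x_{s,j}\|^2/\|x_{s',j}\|^2$ and $Y=\rho_t/\rho_{t'}$. Condition on the two vectors at time $t'$, and rescale them to unit length. Iterating Lemma~\ref{lem:step} with $h=0$, in both orders, shows that $Y$ and $1/Y$ have conditional mean at most $1+np^2\epsilon_{t'}^2$. Since $(\log Y)^2\le Y+Y^{-1}-2$, we get $\E|\log Y|\le p\sqrt{2n}\,\E\epsilon_{t'}$.

Finally, $u_{s,j}-u_{s',j}-\log\rho_j=\log|\tilde G/G|^2$, where $G$ and $\tilde G$ are standard complex Gaussians given the vectors at time $j$. They satisfy $|\tilde G|\le|G|+\epsilon_j|G'|$, with $G'$ a standard complex Gaussian independent of $G$. The same holds with $G$ and $\tilde G$ exchanged. Hence $\E|\log|\tilde G/G||\le C\,\E\epsilon_j$. Use this at $j=t'$ and $j=t$, and apply \eqref{eq:angle}.
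\end{proof}

We also need to know that a short block rarely has two nearby zeros.

\begin{lemma}\label{lem:two}
Let $w\ne0$, $K\ge\max(1,|w|)$, $t-s\le2K/p^2$ and $0<\delta<p/K$. The number $N$ of zeros of $f_{s,t}$ within distance $\delta$ of $w$ satisfies
\[
\P(N\ge q)\le C(\delta K/p)^{2q}\qquad(q\ge1),
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Write $x_{s,j}(w+h)=\alpha_j(h)x_{s,j}(w)+\|x_{s,j}(w)\|y_j(h)$ as in Lemma~\ref{lem:step}. Take $|h|=p/K$, so that $|w+h|^2\le4p$. Then $V_j=\E(|\alpha_j|^2+K\|y_j\|^2)$ satisfies $V_s=1$ and
\[
V_{j+1}\le(\Lambda+4p^2/K)V_j\le\exp\big(2\theta\Re(h\bar w)+5p^2/K\big)V_j .
\]
Hence $|\chi(h)|^2V_t\le e^{10}$, where $\chi(h)=e^{-\theta(t-s)h\bar w}$. Consider the entire function
\[
\psi(h)=\chi(h)\frac{f_{s,t}(w+h)}{f_{s,t}(w)}=\chi(h)\Big(\alpha_t(h)+\frac{g_t\cdot y_t(h)}G\Big),\qquad G=\frac{f_{s,t}(w)}{\|x_{s,t}(w)\|}.
\]
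Let $Y_1$ and $Y_2$ be the averages of $|\chi\alpha_t|^2$ and $|\chi\,g_t\cdot y_t|^2$ over $|h|=p/K$. Then $\E(Y_1+Y_2)\le e^{10}$. Since every $y_t(h)$ is orthogonal to $x_{s,t}(w)$, the standard complex Gaussian $G$ is independent of $Y_2$. Using $\P(|G|^2\le x)\le x$, we find
\[
\P\big(\langle|\psi|^2\rangle_{p/K}\ge T\big)\le\P(Y_1\ge T/4)+\P(|G|^2\le4Y_2/T)\le4e^{10}/T .
\]
Since $\psi(0)=1$, Jensen's formula shows that $N\ge q$ implies $\langle|\psi|^2\rangle_{p/K}\ge(\delta K/p)^{-2q}$.
\end{proof}

\subsection{Proof of (I) of Theorem~\ref{thm:local}}

Now let $p=|w_n|^2$ and $\Omega=np^2$, so that $\Omega\to\infty$. In the window, $|w|^2=(1+o(1))p$. Set
\[
K=\Omega^{1/4},\qquad B=\lceil\Omega^{1/8}/p^2\rceil .
\]
For large $n$, partition $[n-1]$ into consecutive blocks $[s_i,t_i]$, $1\le i\le M$, each with between $K/p^2$ and $2K/p^2$ elements. Then $M\le\Omega^{3/4}$, and each block has more than $B+1$ elements. The polynomials $f_{s_i,t_i}$ are independent. Let $\Xi_n'$ be the union of their zeros in the coordinate $\zeta=\sqrt n(w-w_n)$.

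We first show that $\Xi_n'$ has the stated limit. Let $N_i(S)$ count the points from block $i$ in a Borel set $S\subset\{|\zeta|\le R\}$. By \eqref{eq:intensity} and the continuity of $\varrho$,
\[
\max_i\E N_i(S)\to0,\qquad\sum_i\E N_i(S)\to\varrho(w_\infty)\operatorname{area}(S).
\]
Lemma~\ref{lem:two} with $\delta=R/\sqrt n$ has $\delta K/p=R\,\Omega^{-1/4}$, so
\[
\sum_i\sum_{q\ge2}\P(N_i(S)\ge q)\le CM/\Omega\longrightarrow0 .
\]
It follows that $\sum_i\P(N_i(S)\ge1)\to\varrho(w_\infty)\operatorname{area}(S)$, and Grigelionis's theorem (Appendix~\ref{app}) applies.

It remains to compare $\Xi_n$ with $\Xi_n'$. For a block $[s,t]$ other than the first, Lemma~\ref{lem:forget} gives
\begin{align*}
u_{1,t}&=u_{s,t}+u_{1,s+B}-u_{s,s+B}+\mathcal E,\\
u_{1,s+B}&=u_{1,s-1}+u_{s-1-B,\,s+B}-u_{s-1-B,\,s-1}+\mathcal E',
\end{align*}
where $\E|\mathcal E|+\E|\mathcal E'|\le C\sqrt\Omega\exp(-c\,\Omega^{1/8})$ at every point of the window. Summing over blocks, the difference $u_{1,n-1}-\sum_iu_{s_i,t_i}$ has two parts. One is an error whose expected modulus tends to $0$ uniformly in the window. The other is a signed sum of at most $3M$ terms $u_{s,t}$ with $t-s\le2B+1$. By \eqref{eq:intensity}, the corresponding polynomials have an expected total of $O(MB/n)=O(\Omega^{-1/8})$ zeros in the window.

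We also have to account for $v$. For a constant $\beta$ and a standard complex Gaussian $G$, rotation invariance gives $\E\log|1-\beta/G|\ge0$, while $\E\log_+|1-\beta/G|\le C|\beta|$. Therefore, uniformly in the window,
\[
\E\big|\log|f_{1,n-1}-v|^2-u_{1,n-1}\big|\le C|v|\,\E\|x_{1,n-1}\|^{-1}\le C\sqrt n\,e^{-cnp}\longrightarrow0,
\]
since $np\ge\sqrt n$ for large $n$.

Apply \eqref{eq:green} in the coordinate $\zeta$. For every smooth $\varphi$ with compact support, these estimates show that $\sum_{\zeta\in\Xi_n}\varphi(\zeta)-\sum_{\zeta\in\Xi_n'}\varphi(\zeta)\to0$ in probability. So $\Xi_n$ has the same limit as $\Xi_n'$.\qed

\subsection{Proof of (II) of Theorem~\ref{thm:local}}

Let $w=w_n+\zeta/\sqrt n$ and $w'=w_n+\zeta'/\sqrt n$ lie in the window, with $p=|w|^2$ and $p'=|w'|^2$. Now $npp'\to0$. Define $\mathcal K_j(w,w')=x_{1,j}(w)\cdot\overline{x_{1,j}(w')}$, so that $\mathcal K_1=1$ and
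\[
\mathcal K_{j+1}=(1+w\bar w')\mathcal K_j+w\bar w'D_j,\qquad D_j=f_{1,j}(w)\overline{f_{1,j}(w')}-\mathcal K_j .
\]
The $D_j$ are martingale differences, with conditional variance $\mathcal K_j(w,w)\mathcal K_j(w',w')$. We have $\E\mathcal K_j(w,w)^2=(1+2p+2p^2)^{j-1}\le e^{2p(j-1)}$ and $|1+w\bar w'|^2\le e^{p+p'}$. By orthogonality and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:kernel}
\E\big|\mathcal K_{n-1}(w,w')-(1+w\bar w')^{n-2}\big|^2\le npp'\,e^{n(p+p')} .
\end{equation}
Also $(1+w\bar w')^{n-2}=(1+o(1))e^{nw\bar w'}$.

Set $\chi_n(\zeta)=\exp(-n|w_n|^2/2-\sqrt n\,\zeta\bar w_n)$ and $F_n(\zeta)=\chi_n(\zeta)f_{1,n-1}(w)$. Then
\[
|\chi_n(\zeta)|^2=e^{|\zeta|^2-np},\qquad\chi_n(\zeta)\overline{\chi_n(\zeta')}\,e^{nw\bar w'}=e^{\zeta\bar\zeta'}.
\]
Given $g_1,\dots,g_{n-2}$, the function $F_n$ is a centered complex Gaussian process. By \eqref{eq:kernel}, its conditional covariance converges in probability to $e^{\zeta\bar\zeta'}$, the covariance of the Gaussian entire function \cite{HKPV}. This gives convergence of the finite dimensional distributions. The bound $\E|F_n(\zeta)|^2\le e^{|\zeta|^2}$ and Montel's theorem give tightness for locally uniform convergence.

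The upper bound on $|z_n|$ implies $np\ge(1+\varepsilon/2)\log n$ in the window for large $n$. Thus $|\chi_nv|\le Cn^{-\varepsilon/4}$ there, and $F_n-\chi_nv$ has the same limit as $F_n$. Its zeros are the points of $\Xi_n$ by \eqref{eq:schur}, and Hurwitz's theorem completes the proof.\qed

\section{Conclusions}

With $k$ uniformly chosen pivot movements and $1\ll k\ll n$, a typical eigenvalue has size $\sqrt k$, while the largest has size $\sqrt{n/\log(n/k)}$. No choice of $o(n)$ movements reaches the scale $\sqrt n$ seen in \cite{PM}, although one long movement brings the spectral radius within a factor of order $\sqrt{\log n}$ of it.

Our proofs do not cover $k$ proportional to $n$, which is the setting of the conjecture in \cite{PM} and the scale treated in \cite{HS}. They also do not cover discrete entries. The limit of the unscaled ESD and the local statistics are proved only for complex Gaussian entries, and we have not identified the local limit at the critical scale $|z|\asymp n^{1/4}$.

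\appendix
\section{Notation and preliminaries}
\label{app}

We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, $\log_+x=(\log x)_+$ and $x\cdot y=\sum_ix_iy_i$. Norms are Euclidean, orthogonality is Hermitian, and $M_{R,R'}$ is the submatrix with rows $R$ and columns $R'$. Positive constants $c,C$ may change from line to line. They may depend on $\xi$ and on quantities fixed in the argument, but not on $n$ or $\tau$. Zeros and eigenvalues are counted with multiplicity, and point processes converge in the vague topology.

If $F\not\equiv0$ is analytic and $\varphi$ is smooth with compact support in its domain, then
\begin{equation}\label{eq:green}
\sum_{F(\zeta)=0}\varphi(\zeta)=\frac1{4\pi}\int(\nabla^2\varphi)\log|F|^2 .
\end{equation}

We use Grigelionis's theorem \cite[Chapter 16]{Kal} in the following form. For each $n$, let the $N_i$ be independent point processes on $\C$. Suppose that for every bounded Borel set $S$,
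\[
\max_i\P(N_i(S)\ge1)\to0,\qquad\sum_i\P(N_i(S)\ge1)\to\varrho\operatorname{area}(S),\qquad\sum_i\P(N_i(S)\ge2)\to0 .
\]
Then $\sum_iN_i$ converges in distribution to the Poisson process of intensity $\varrho$.

We also use an inequality of Bobkov and Chistyakov \cite{BC}. If independent random vectors in $\mathbb R^d$ have densities bounded by $M_i$, then the supremum $M$ of the density of their sum satisfies $M^{-2/d}\ge e^{-1}\sum_iM_i^{-2/d}$.

In the two lemmas below, $\xi$ has variance $1$, the vector $g$ has iid entries distributed as $\xi$, and $C$ depends only on $\xi$.

\begin{lemma}\label{lem:linear}
For $\alpha\in\C$ and a complex vector $\beta$, not both zero,
\[
\log(|\alpha|^2+\|\beta\|^2)-C\le\E\log|\alpha+\beta\cdot g|^2\le\log(|\alpha|^2+\|\beta\|^2).
\]
\end{lemma}

\begin{proof}
The upper bound is Jensen's inequality. For the lower bound, assume $|\alpha|^2+\|\beta\|^2=1$ and let $0<t\le1/4$. The Bobkov--Chistyakov inequality gives $\P(|\alpha+\beta\cdot g|\le t)\le Ct/\|\beta\|$. (For real $\xi$, apply it to whichever of the real and imaginary parts of $\beta$ has larger norm.) This is at most $C\sqrt t$ if $\|\beta\|^2\ge t$. Otherwise $|\alpha|\ge3/4$, and Chebyshev's inequality bounds the probability by $4\|\beta\|^2\le4t$. Integrating against $dt/t$ gives the result.
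\end{proof}

\begin{lemma}\label{lem:proj}
Let $S$ be an $m$-projection and $s>0$. Then
\begin{enumerate}
\item[\textup{(i)}] $\E S=m$ and $\operatorname{Var}S\le Cm$;
\item[\textup{(ii)}] $\E\log S\ge\log m-C$ if $m\ge1$;
\item[\textup{(iii)}] $\E|\log(s+S)-\log(s+m)|\le C/\sqrt s$;
\item[\textup{(iv)}] $\E\log(1+S/s)\ge m/s-Cm^2/s^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. Otherwise condition on the subspace, and let $P$ be the orthogonal projection onto it. Expanding $S=g^*Pg$ gives $\E S=\operatorname{tr}P=m$ and $\operatorname{Var}S\le C\sum_{i,j}|P_{ij}|^2=Cm$.

For (ii), write $S/m$ as the average of $|\bar u_i\cdot g|^2$ over an orthonormal basis $u_1,\dots,u_m$. Then use the concavity of the logarithm and Lemma~\ref{lem:linear}.

For (iii), on $\{S\ge m/2\}$ the difference is at most $|S-m|/(s+m/2)$, whose mean is at most $C/\sqrt s$ by (i). The complementary event has probability at most $C/m$, and on it the difference is at most $\log(1+m/s)\le\sqrt{m/s}$.

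Finally, (iv) follows from (i) and $\log(1+x)\ge x-x^2/2$.
\end{proof}

\end{document}
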